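# A Short Proof of the Coverage Bound for Markov Distributional Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Wu and Politis (2026) bounded the unconditional coverage error of Markov Distributional Conformal Prediction (MDCP) through a uniform convergence rate for a kernel estimator of the transition distribution. We give a short proof in which the estimator is never compared with its target. We show that all observations have nearly the same probability of being covered, and then average over time. The only tail bounds used are Markov's and Chebyshev's inequalities. The resulting error bound has order $\sqrt{\log N/(Nh^p)}$, with no bias term and no remainder.

**Keywords:** Conformal prediction; Markov processes; Stability; Anti-concentration

## 1 Introduction

Conformal prediction yields prediction intervals (PIs) with guaranteed coverage when the data are exchangeable (Shafer and Vovk, 2008). For time series the guarantee is only approximate, and one wants to bound the error. Oliveira et al. (2024) and Zheng and Proutiere (2024) did so for split conformal prediction under mixing conditions.

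*Distributional conformal prediction* (Chernozhukov et al., 2021a) avoids splitting and scores each observation by its estimated conditional rank, in the spirit of the Model-Free principle of Politis (2015). Dai, Wu and Politis (2026), henceforth DWP, adapted it to Markov processes of order $p$, using a kernel estimator with bandwidth $h$ built on $N$ data pairs. Their main result, Theorem 3.1, bounds the difference between the coverage probability and $1-\alpha$ by

$$
24C_\delta+4\exp(-8NC_\delta^2)+2S_N,\qquad C_\delta\asymp\frac{\log N}{\sqrt{Nh^p}}+h^2, \tag{1}
$$

where $S_N\to0$. Their proof, the only one we know, rests on uniform consistency of the estimator. It combines a net argument, Davydov's inequality, an exponential inequality for mixing sequences, Taylor expansions of the bias, and the Dvoretzky–Kiefer–Wolfowitz inequality.

Another line of work replaces consistency by *stability*. This idea is due, in the time series setting, to Chernozhukov et al. (2021b), who assume a stable estimator and a density bound for the test statistic. Barber and Pananjady (2025) analyze split conformal prediction by deleting a block of observations and averaging over the position of the test point. Jiang et al. (2026) combine block deletion with stability to bound from below the coverage of an inflated jackknife set.

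We take the deletion-and-averaging strategy from these papers. To obtain a two-sided bound for MDCP itself, with no inflation, one must also show that the estimated scores do not pile up at the conformal threshold. We prove this by counting boxes.

### 1.1 Our contributions

1. We give an elementary proof of (1) that uses none of the five tools listed above.
2. We improve the bound to $C\sqrt{\log N/(Nh^p)}$, without any smoothness of the transition law in the conditioning variable.
3. We obtain the same bound for the leave-one-out variant, PMDCP.

Section 2 recalls the method and the assumptions, and Section 3 states the results. Appendix A contains the complete proof. Appendix B supports two remarks.

### 1.2 Notations

The letters $c,C$ denote positive constants that may change between occurrences. They do not depend on $N$, the bandwidths, $\alpha$, or the time index. The total variation distance between two laws is the largest difference between the probabilities they give to an event. For a stationary sequence $\{Z_t\}$, $\beta(k)$ is the supremum over $j$ of the total variation distance between the joint law of $(Z_i)_{i\le j}$ and $(Z_i)_{i\ge j+k}$ and the product of their laws. We set $0/0=0$.

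## 2 Distributional Conformal Prediction Method

We shift time so that the $n$ observations are $Y_{1-p},\dots,Y_{N-1}$ and the target is $Y_N$, where $N=n-p+1\ge2$. Let $X_{t-1}=(Y_{t-1},\dots,Y_{t-p})$ and $Z_t=(X_{t-1},Y_t)$. We call $Z_1,\dots,Z_N$ the *sample*, and write $F(y|x)$ for the distribution function of $Y_t$ given $X_{t-1}=x$.

Take a kernel $w$, a distribution function $K$, and nonrandom bandwidths $h,h_0\in(0,1]$. Put $W(u)=\prod_{s=1}^p w(u_s)/\|w\|_\infty^p\in[0,1]$ and $W_i(x)=W((X_{i-1}-x)/h)$. The estimator based on the sample is

$$
\hat F(y|x)=\frac1{D(x)}\sum_{i=1}^N W_i(x)\,K\Big(\frac{y-Y_i}{h_0}\Big),\qquad D(x)=\sum_{i=1}^N W_i(x).
$$

For $z=(x,y)$ and $e\in\mathbb R$, define the score and the shifted $p$-value

$$
V(z)=\big|\hat F(y|x)-\tfrac12\big|,\qquad R(z,e)=\frac1N\#\{i:V(Z_i)\ge V(z)+e\}.
$$

MDCP substitutes each candidate value for $Y_N$ and retains it when $R(Z_N,0)>\alpha$. As in DWP's proof, all values are candidates, so

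$$
\{Y_N\in\hat C^{\rm MDCP}_{1-\alpha}\}=\{R(Z_N,0)>\alpha\}.
$$

PMDCP differs only in omitting $Z_i$ from the estimator when it computes the score of $Z_i$.

We use the following assumptions.

- **B1** $\{Z_t\}$ is strictly stationary with values in $[-M,M]^{p+1}$, and $\beta(k)\le C\rho^k$ for some $\rho<1$.
- **B2** The density of $X_t$ lies between two positive constants on $[-M,M]^p$, and $|F(y|x)-F(y'|x)|\le L|y-y'|$.
- **B3** $w$ is a bounded probability density and $K$ has a density $K'$. Both $w$ and $K'$ are bounded away from zero near the origin.

**Remark 1 (Relation to DWP's assumptions A1–A5).** A strictly stationary, geometrically ergodic Markov chain has exponentially decaying $\beta$-mixing coefficients (Bradley, 2005, Theorem 3.7). Hence their A1 and the boundedness assumption A4 give B1. Their A2 makes $F$ Lipschitz in $y$ and the marginal density positive and continuous on the cube, which gives B2.

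B3 follows from their kernel conditions, where we read a "smooth" and "strictly increasing" $K$ as having a continuous positive derivative. Appendix B treats the weaker reading that allows $K'(0)=0$. Theorem 1 is then unchanged if the conditional density has a bounded derivative in $y$, as DWP's proof assumes. Without even that, the same argument gives (1) with $S_N=O(h)$.

## 3 Finite-Sample Validity of PIs

Choose an integer $m$ with $1\le m\le C\log N$ and $\beta(m)\le N^{-2}$, and set

$$
\Lambda=Nh^p,\qquad \delta=\sqrt{m/\Lambda}.
$$

Let $Z^*=(X^*,Y^*)$ be a copy of $Z_1$ that is independent of the sample. Deleting $2m$ observations moves a typical score by $O(\delta^2)$. The key lemma shows that so small a move rarely crosses a threshold.

**Lemma 1 (Anti-concentration).** *Assume B1–B3 and fix $b>0$. There is a constant $C$ such that, for every real-valued function $q$ of the sample,*

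$$
\mathbb P\big(|V(Z^*)-q|\le b\delta^2\big)\le C\delta .
$$

**Theorem 1 (Unconditional coverage).** *Under B1–B3, for all $\alpha\in(0,1)$,*

$$
\Big|\mathbb P\big(Y_N\in\hat C^{\rm MDCP}_{1-\alpha}\big)-(1-\alpha)\Big|\le C\sqrt{\frac{\log N}{Nh^p}} .
$$

**Remark 2 (Comparison with (1)).** The right side is $O(C_\delta/\sqrt{\log N})$. It is therefore at most $24C_\delta$ for all $N\ge2$ when the unspecified constant in $C_\delta$ is large enough, and for all large $N$ whatever that constant is. Thus Theorem 1 implies (1), and the last two terms of (1) can be dropped. No relation between $h$ and $h_0$ is required.

**Remark 3 (The boundary).** Avoiding uniform consistency also avoids a difficulty in the original argument. DWP's Lemma 3.1 asserts that $\sup_{x,y}|\hat F-F|=O(C_\delta)$ with high probability. At the edge of the support, however, the error is at least of order $h_0$; see Appendix B. This exceeds $C_\delta$ when, for example, $h_0\asymp h=N^{-1/(p+4)}$. Theorem 1 shows that their coverage bound is nevertheless correct.

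**Proposition 1.** *Theorem 1 also holds for PMDCP.*

DWP's separate results on asymptotic *conditional* coverage depend on consistency of the estimator, and we do not revisit them.

## A Proofs in Section 3

We may assume that $\delta$ is below any given positive constant, since otherwise the results are trivial. Note that $m\le\delta^2\Lambda\le\delta^2N$, and hence $N^{-2}\le\delta^2$. Fix $0<a\le\min(1,M)$ such that $W\ge c$ on $[-a,a]^p$ and $K'\ge c$ on $[-a,a]$.

For $1\le t\le N$, let $\mathcal S_t=(Z_i:1\le i\le N,\ |i-t|\ge m)$. This subsample omits fewer than $2m$ points. We write $D_t$ and $V_t$ for $D$ and $V$ computed from $\mathcal S_t$.

### A.1 Proof of Theorem 1

We use Lemma 1 and the elementary Lemma 2, both proved in Section A.3. Let $c_1$ be the constant in Lemma 2(c), and put $\varepsilon=2\delta^2/c_1<1$. Then $2m\le\varepsilon c_1\Lambda$ and $2m\le\delta N$.

**Step 1. Few points are sparse.** Call $z=(x,y)$ *sparse* if $D(x)<c_1\Lambda$. Since $D-c_1\Lambda\le D_t\le D$, parts (a) and (c) of Lemma 2 give

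$$
\begin{aligned}
\mathbb P(Z_t\text{ is sparse})&\le\mathbb P\big(D_t(X_{t-1})<c_1\Lambda\big)\\
&\le\mathbb P\big(D(X^*)<2c_1\Lambda\big)+3N^{-2}\le C\delta^2 .
\end{aligned}
$$

Let $\Omega_t$ be the event that neither $Z_t$ nor $Z^*$ is sparse and that at most $\delta N$ sample points are sparse. By Lemma 2(c) and Markov's inequality, $\mathbb P(\Omega_t^c)\le C\delta$.

**Step 2. Exchange $Z_t$ and $Z^*$.** The value $\hat F(y|x)$ is a weighted average of numbers in $[0,1]$. Passing to $\mathcal S_t$ removes at most a fraction $2m/D(x)$ of the weight. Hence

$$
|V_t(z)-V(z)|\le\varepsilon\quad\text{whenever } z \text{ is not sparse}. \tag{2}
$$

Define

$$
R_t(z,e)=\frac1N\#\{i:|i-t|\ge m,\ V_t(Z_i)\ge V_t(z)+e\},
$$

which depends on the sample only through $\mathcal S_t$. On $\Omega_t$, at most $2\delta N$ sample points are deleted or sparse, and (2) applies to all the others. So on $\Omega_t$, for $\zeta\in\{Z_t,Z^*\}$ and all $e$,

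$$
R(\zeta,e+2\varepsilon)-2\delta\le R_t(\zeta,e)\le R(\zeta,e-2\varepsilon)+2\delta. \tag{3}
$$

Let $\zeta,\zeta'$ be $Z_t,Z^*$ in either order. Applying (3), then Lemma 2(a), then (3) again, we get for all real $e$ and $r$

$$
\begin{aligned}
\mathbb P\big(R(\zeta,e)>r\big)&\le\mathbb P\big(R_t(\zeta,e-2\varepsilon)>r-2\delta\big)+C\delta\\
&\le\mathbb P\big(R_t(\zeta',e-2\varepsilon)>r-2\delta\big)+C\delta\\
&\le\mathbb P\big(R(\zeta',e-4\varepsilon)>r-4\delta\big)+C\delta .
\end{aligned} \tag{4}
$$

**Step 3. Remove the shift.** Let $G(r)=\mathbb P(R(Z^*,0)>r)$. For $0\le r<1$, the event $\{R(Z^*,e)>r\}$ equals $\{V(Z^*)+e\le q\}$, where $q$ is the $(\lfloor rN\rfloor+1)$-th largest sample score. For other $r$, the event does not depend on $e$. By Lemma 1, its probability is therefore within $C\delta$ of $G(r)$ whenever $|e|\le6\varepsilon$.

Using (4) in both orders, we obtain for all $t$, all $r$, and $|e|\le2\varepsilon$,

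$$
G(r+4\delta)-C\delta\le\mathbb P\big(R(Z_t,e)>r\big)\le G(r-4\delta)+C\delta. \tag{5}
$$

**Step 4. Average over time.** Sort the sample by decreasing score, breaking ties arbitrarily. If $Z_t$ is in position $j$, then $R(Z_t,0)\ge j/N$ and $R(Z_t,\varepsilon)\le(j-1)/N$. Consequently, for every sample,

$$
\begin{aligned}
\tfrac1N\#\{t:R(Z_t,0)>r\}&\ge1-r\qquad(r\ge0),\\
\tfrac1N\#\{t:R(Z_t,\varepsilon)>r\}&\le1-r\qquad(r\le1).
\end{aligned}
$$

The outer terms of (5) do not depend on $t$. Averaging (5) over $t$, with $e=0$ and with $e=\varepsilon$, thus gives

$$
G(r-4\delta)\ge1-r-C\delta\quad(r\ge0),\qquad G(r+4\delta)\le1-r+C\delta\quad(r\le1).
$$

Apply these at $r+8\delta$ and $r-8\delta$ respectively, and insert them into (5) with $t=N$. For $|e|\le2\varepsilon$,

$$
1-r-C\delta\le\mathbb P\big(R(Z_N,e)>r\big)\le1-r+C\delta, \tag{6}
$$

where the left inequality holds for $r\ge0$ and the right one for $r\le1$. Taking $e=0$ and $r=\alpha$ proves the theorem. ∎

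### A.2 Proof of Proposition 1

As in (2), the leave-one-out score of a non-sparse $Z_i$ is within $\varepsilon$ of $V(Z_i)$. So on $\Omega_N$ the PMDCP $p$-value lies between $R(Z_N,2\varepsilon)-\delta$ and $R(Z_N,-2\varepsilon)+\delta$. Apply the left inequality of (6) with $r=\alpha+\delta$ and the right one with $r=\alpha-\delta$. ∎

### A.3 Technical Lemmas

Part (a) of the next lemma is the usual decoupling of separated blocks, as in Yu (1994).

**Lemma 2.** *Assume B1–B3.*

*(a) The laws of $(Z_t,\mathcal S_t)$ and $(Z^*,\mathcal S_t)$ are within $3N^{-2}$ in total variation.*

*(b) Let $g$ be a nonrandom function with values in $[0,1]$, let $T=\sum_{i=1}^Ng(Z_i)$, and suppose $\mu=\mathbb ET>0$. Then $\mathbb P(|T-\mu|\ge\mu/2)\le12m/\mu$.*

*(c) There are constants $c_1,C_1>0$ such that $\mathbb P\big(D(X^*)\notin[2c_1\Lambda,C_1\Lambda]\big)\le C\delta^2$.*

*Proof.* (a) Split $\mathcal S_t$ into its parts before and after time $t$, and consider the product of the laws of these two parts and of $Z_t$. Cutting at the two gaps shows that the law of $(Z_t,\mathcal S_t)$ is within $2\beta(m)$ of this product. Cutting once shows that the law of $(Z^*,\mathcal S_t)$ is within $\beta(m)$ of it.

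(b) The covariance of $g(Z_i)$ and $g(Z_j)$ is always at most $\mathbb Eg(Z_1)=\mu/N$, and it is at most $\beta(m)\le N^{-2}$ when $|i-j|\ge m$. Hence $\operatorname{Var}T\le2m\mu+1$. If $\mu\ge1$, apply Chebyshev's inequality. If $\mu<1$, the claim is trivial.

(c) For every $x\in[-M,M]^p$, the cube $[-M,M]^p$ contains a box of side $ah$ with a corner at $x$. By B2 and B3, $4c_1\Lambda\le\mathbb ED(x)\le C_1\Lambda/2$ for suitable constants. Condition on $X^*$ and apply (b). ∎

#### A.3.1 Proof of Lemma 1

The idea is that either $Y^*$ is near the end of an interval, or $\hat F$ is almost flat around $Y^*$. Flatness is unlikely because new points seldom fall where there are few data.

**Step 1. Reduce to flatness.** If $|V(Z^*)-q|\le b\delta^2$, then $\hat F(Y^*|X^*)$ is within $b\delta^2$ of $\frac12+q$ or of $\frac12-q$. Let $u$ be either of these two values. It suffices to bound $\mathbb P(Y^*\in I)$, where

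$$
I=\{y\in\mathbb R:|\hat F(y|X^*)-u|\le b\delta^2\}.
$$

By monotonicity, $I$ is an interval determined by the sample and $X^*$. Given these, $Y^*$ has distribution function $F(\cdot|X^*)$. So the probability that $Y^*\in I$ but $[Y^*-\delta,Y^*+\delta]\not\subset I$ is at most $2L\delta$.

Put $\kappa(v)=K((v+\delta)/h_0)-K((v-\delta)/h_0)\in[0,1]$ and

$$
T(z)=D(x)\{\hat F(y+\delta|x)-\hat F(y-\delta|x)\}=\sum_{i=1}^NW_i(x)\,\kappa(y-Y_i).
$$

If $[Y^*-\delta,Y^*+\delta]\subset I$ and $D(X^*)\le C_1\Lambda$, then $T(Z^*)\le\theta:=2bC_1\Lambda\delta^2$.

For fixed $z$, let $\mu(z)=\mathbb ET(z)$. Then $\mathbb P(T(z)\le\theta)\le(12m+2\theta)/\mu(z)$. This follows from Lemma 2(b) when $\mu(z)\ge2\theta$, and is trivial otherwise. Integrating over $Z^*$ and using Lemma 2(c),

$$
\mathbb P(Y^*\in I)\le2L\delta+C\delta^2+C\Lambda\delta^2\,\mathbb E[1/\mu(Z^*)].
$$

It remains to show that

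$$
\mathbb E[1/\mu(Z^*)]\le\frac{C}{\Lambda\delta}. \tag{7}
$$

**Step 2. Count boxes.** We use a covering device familiar from kernel regression (Györfi et al., 2002, Chapter 5). Let $\ell=\max(\delta,ah_0)\le1$. For $|v|\le\ell$, the intervals $[v-\delta,v+\delta]$ and $[-ah_0,ah_0]$ overlap in length at least $\min(\delta,ah_0)$. Hence

$$
\kappa(v)\ge c\min(\delta,ah_0)/h_0=ca\delta/\ell .
$$

Partition $[-M,M]^{p+1}$ into at most $C/(h^p\ell)$ boxes, with sides at most $ah$ in the $x$-directions and at most $\ell$ in the $y$-direction. If $z$ and $Z_i$ lie in the same box $Q$, the $i$-th term of $T(z)$ is at least $c\delta/\ell$. Thus

$$
\mu(z)\ge cN(\delta/\ell)\,\mathbb P(Z^*\in Q)\qquad\text{for } z\in Q .
$$

Each box of positive probability therefore contributes at most $C\ell/(N\delta)$ to $\mathbb E[1/\mu(Z^*)]$. Summing over the boxes gives (7). ∎

## B Details for Remarks 1 and 3

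**Kernels with $K'(0)=0$.** Suppose that $K$ is smooth and strictly increasing, with no lower bound on $K'$. That bound was used only to prove (7).

First assume, as DWP's proof does, that the conditional density $f(y|x)$ has a bounded derivative in $y$. Then $f$ is a uniform limit of difference quotients of the jointly continuous function $F$, so it is continuous. Being positive on the cube by their A2, it is bounded below there. For $\xi$ with distribution function $K$, Fubini's theorem gives

$$
\begin{aligned}
\mu(z)&\ge c\Lambda\int_{-M}^M\kappa(y-y')\,dy'\ \ge\ c\Lambda\delta\,\mathbb P(|y-h_0\xi|\le M)\\
&\ge c\Lambda\delta\min\{K(a)-K(0),\,K(0)-K(-a)\}.
\end{aligned}
$$

So (7) holds, and Theorem 1 is unchanged.

Without this assumption, take $\delta=\max(\sqrt{m/\Lambda},h_0)$. This is allowed because the proofs use only that $\delta$ is small and $m\le\delta^2\Lambda$. Now $\kappa(v)\ge K(\frac12)-K(-\frac12)>0$ for $|v|\le\delta/2$, so the box count with $\ell=\delta/2$ gives (7). The coverage error is then at most $C\sqrt{\log N/(Nh^p)}+Ch_0$. Since DWP assume $h_0\asymp h$, this is (1) with $S_N=O(h)$. For the bandwidths $h^p=N^{-\tau}$ that they use to specify $S_N$, this remainder decays polynomially, as theirs does.

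**The error at the boundary.** We have $F(-M|x)=0$. The integral of each $W_i$ over $[-M,M]^p$ lies between $ch^p$ and $Ch^p$. Averaging over that cube with weight $D(x)$ therefore gives

$$
\sup_x\hat F(-M|x)\ge\frac cN\sum_{i=1}^NK\Big(\frac{-M-Y_i}{h_0}\Big)\ge\frac{cK(-1)}N\,\#\{i:Y_i\le-M+h_0\}.
$$

Here $K(-1)>0$ because DWP's $K$ is strictly increasing. Since $Y_i$ is a coordinate of $X_i$, B2 shows that the count has mean at least $cNh_0$. By Lemma 2(b), $\sup_{x,y}|\hat F-F|\ge ch_0$ with probability at least $1-Cm/(Nh_0)$. For $h_0\asymp h=N^{-1/(p+4)}$ this probability tends to one, whereas $C_\delta\asymp h^2\log N=o(h_0)$.
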